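# Jointly convex bilevel programs with random follower's costs: an approximation threshold between four and five linking variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Monotonic optimization turns a bilevel program into a search whose dimension is governed by the number $m$ of variables linking the leader to the follower. We determine for which $m$ global approximation is tractable when the follower's linear cost coefficients are independent random variables with bounded densities. The programs considered are optimistic and have bounded variables, a jointly convex follower with Lipschitz optimal value, a Lipschitz leader's objective, and no upper level constraints on the follower's variables. For $m\le4$, a branching method approximates the optimal value and the whole feasible set after solving, with high probability, polynomially many convex subproblems. For a linear follower it finds an exactly feasible, nearly optimal solution in polynomial time. For $m=5$, with noise and Lipschitz constants fixed, no bounded number of single level subproblems determines the optimal value to constant accuracy. For a linear follower and a convex piecewise linear leader's objective, this task is NP-hard under randomized reductions.

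**Keywords** Bilevel convex programming · Leader and follower game · Global optimization · Smoothed analysis · D.c. functions · Sard's theorem

**AMS subject classification** 90C26 · 90C31 · 90C60 · 68Q25

## 1 Introduction

In many two-level systems the follower runs a large operation, while the leader influences it only through a few quantities, such as budgets, quotas or capacities. The resulting bilevel program is nonconvex, but one may hope that its difficulty depends on the number $m$ of these linking variables rather than on the number $n$ of the follower's variables.

Tuy, Migdalas and Hoai-Phuong [21] built a global method on this idea. They recast the bilevel program as a monotonic optimization problem in dimension $m+1$ and branched on $m$ variables only. When the data are convex, so are their subproblems. They gave a convergence result, but no bound on the number of subproblems. The question behind their approach is whether a small $m$ actually makes bilevel convex programming tractable.

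In the worst case it does not. Bilevel linear programming is strongly NP-hard [7]. Its optimistic version is polynomial when the number of the follower's variables or constraints is fixed [5, 10], as refined in [4]. However, Sugishita and Carvalho [19] proved that it remains NP-complete with a single leader's variable (see also [10]). Their construction uses finely tuned follower's costs, which the leader would hardly know in practice. It is therefore natural to let these costs carry random noise, as in smoothed analysis [3, 18], and to leave the constraints untouched.

Random linear perturbations of the lower level have been used to compute stationary points [11]. They are also known to give regularity at almost every decision of the leader, though not at every decision [8]. This distinction matters for global optimization: the leader chooses after the noise is drawn, and may seek out precisely the exceptional decisions.

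This paper settles the question in that model. We assume bounded variables, a jointly convex follower with Lipschitz optimal value, a Lipschitz leader's objective, and no upper level constraints on the follower's variables. *Approximation of the perturbed optimistic problem is then tractable for $m\le4$ and intractable for $m\ge5$.*

- For $m\le4$ we give an algorithm that is correct whenever it stops, and that stops with high probability after polynomially many convex subproblems (Theorem 1). For a linear follower it yields exactly feasible solutions in polynomial time (Theorem 2).
- For $m=5$ no bounded number of subproblems suffices, even if $n=2$ (Theorem 3). With a linear follower and a convex piecewise linear leader's objective, a polynomial algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).
- The accuracy with which the follower's optimality must be enforced is polynomial for $m\le3$ and exponential for $m=4$. For $m=5$ no uniform accuracy suffices (Theorem 5).

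The number four arises as follows. After a proximal change of parameters, a cube of side $r$ determines the follower's problem up to an error of order $r^2$. If the nearly optimal responses lie along a line, the exact responses can be recovered by connectedness. They spread in two independent directions with probability of order $r^4$, and there are about $r^{-m}$ cubes.

The tools have classical origins. The change of parameters is Minty's [14], and the probability estimates are isolation arguments in the spirit of [3]. The case $m=4$ needs a quantitative counterpart of the borderline Sard theorem of Bates [1]. For related links between d.c. functions and flat pieces of convex surfaces, see [16]. The hard instances adapt the singular maps of Whitney [22] and Kaufman [9]. Encoding truth assignments in one real variable follows [6, 19], and a related planar covering argument appears in [23].

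Section 2 states the problem and Sect. 3 parametrizes its feasible set. The algorithm is described in Sect. 4 and analysed in Sect. 5. Section 6 contains the lower bounds, and Sect. 7 discusses tolerances and the scope of the results.

## 2 Bilevel convex programming with random costs

Write $z=(u,y)\in\mathbb R^m\times\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, while distances to and between sets are measured in $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants, $e^i$ a unit vector, and $\mathbf 1$ the vector of ones. We consider

$$
\min F(u,y)\quad\text{s.t. } u\in U,\ \ y \text{ solves }\ \min\{d(u,y)+\langle c,y\rangle\mid (u,y)\in D\}, \tag{BCP}
$$

where $U$ is the projection of $D$ on the $u$-space. Let $\theta_c(u)$ be the follower's optimal value and $v^*$ the optimal value of (BCP). We assume the following.

(A1) The set $D\subset[0,1]^{m+n}$ is nonempty, compact and convex. The function $d$ is continuous and convex on $D$, and $|F(z)-F(z')|\le\|z-z'\|_\infty$ on $D$.

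(A2) For every possible value of $c$, the function $\theta_c$ is $L$-Lipschitz on $U$.

(A3) The coordinates of $c$ are independent, and each falls in any interval of length $\ell$ with probability at most $\ell/\sigma$.

The realized $c$ is part of the input. We put $\kappa=\max\{1,L/\sigma\}$.

No smoothness or nondegeneracy is required, and $F$ need not be convex. Assumption (A2) is a bound on the multipliers of the linking constraints. It holds with $L=\omega/s$ if the follower's problem extends to a feasible jointly convex problem on the Euclidean $s$-neighbourhood of $U$, with an objective that varies by at most $\omega$.

For $\eta\ge0$ define

$$
I^\eta=\{z\in D\mid d(z)+\langle c,y\rangle\le\theta_c(u)+\eta\}.
$$

Then $I=I^0$ is the feasible set of (BCP), also called the inducible region.

## 3 Proximal parametrization

In Sects. 3–5 we divide $d$ and $c$ by $L$. Thus $L=1$, and (A3) holds with the bound $\kappa\ell$. For $w\in\mathbb R^m$ and $a\ge0$ put

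$$
g(z)=d(z)+\langle c,y\rangle,\qquad \Phi_w(z)=g(z)+\tfrac12\|u-w\|^2,
$$

$$
S(w,a)=\{z\in D\mid \Phi_w(z)\le\min\nolimits_D\Phi_w+a^2/2\},\qquad S(w)=S(w,0).
$$

We add a subscript $c$ when the cost vector varies. If $\bar z=(\bar u,\bar y)\in S(w)$, the first order optimality condition gives, for all $z\in D$,

$$
\gamma_w(z):=g(z)-g(\bar z)-\langle w-\bar u,u-\bar u\rangle\ge0,\qquad
\Phi_w(z)-\Phi_w(\bar z)=\gamma_w(z)+\tfrac12\|u-\bar u\|^2. \tag{1}
$$

In particular, $\bar u$ and $\gamma_w$ do not depend on the choice of $\bar z$. Let $W=[-1,3]^m$.

**Proposition 1**

1. *$S(w)\subset I$ for every $w$. Every point of $I^\eta$ lies in $S(w,\sqrt{2\eta})$ for some $w\in W$.*
2. *$S(w,a)\subset S(w',a+\|w-w'\|)$.*
3. *For every compact convex set $Q$, the set $S(Q)=\bigcup_{w\in Q}S(w)$ is connected.*
4. *If $z\in S_c(w,a)$ and $z'\in S_{c'}(w,a')$, then $\langle c-c',y-y'\rangle\le(a^2+a'^2)/2$.*

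*Proof* (1) The first assertion is clear. Let $z\in I^\eta$. The function $v\mapsto\min_{u'\in U}\{\theta_c(u')+\|v-u'\|\}$ is a convex 1-Lipschitz extension of $\theta_c$. Hence $\theta_c$ has a subgradient $\lambda$ at $u$ with $\|\lambda\|\le1$. Take $w=u+\lambda\in W$. For every $z'\in D$,

$$
\Phi_w(z')\ge\theta_c(u)+\langle\lambda,u'-u\rangle+\tfrac12\|u'-u-\lambda\|^2\ge\theta_c(u)+\tfrac12\|\lambda\|^2\ge\Phi_w(z)-\eta .
$$

(2) Let $v=w'-w$, $z\in S(w,a)$ and $z'\in D$. By (1), $\|u-\bar u\|\le a$ and

$$
\Phi_{w'}(z)-\Phi_{w'}(z')\le \tfrac12a^2-\tfrac12\|u'-\bar u\|^2+\langle u'-\bar u,v\rangle+\langle\bar u-u,v\rangle\le\tfrac12(a+\|v\|)^2 .
$$

(3) The mapping $S$ is upper semicontinuous and has nonempty compact convex values. Such a mapping takes connected sets to connected sets.

(4) Add the inequalities expressing that $z$ is nearly as good as $z'$ for $c$, and that $z'$ is nearly as good as $z$ for $c'$. □

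## 4 A branching method

Let $m\le4$, and let $\varepsilon\le1$ be a power of $2$. Partition $W$ into cubes of side $\varepsilon$. These form generation $0$. Each cube has $2^m$ children of half its side, which belong to the next generation.

### 4.1 Valid relaxation

Let $Q$ have centre $w_Q$ and side $r$. Compute a point $z_Q=(\bar u,\bar y)\in S(w_Q)$ and define

$$
R(Q)=\{z\in D\mid\gamma_{w_Q}(z)\le2r^2,\ \|u-\bar u\|_\infty\le2r\},\qquad R^*(Q)=S(w_Q,5r).
$$

Both sets are compact and convex. The second is used only in the analysis. Since $m\le4$, every point of $Q$ is within Euclidean distance $r$ of $w_Q$. So (1) and Proposition 1(2) give

$$
S(w,r)\subset R(Q)\subset R^*(Q)\quad(w\in Q),\qquad R^*(Q')\subset R^*(Q)\quad(Q'\text{ a child of }Q). \tag{2}
$$

### 4.2 Testing a cube

Compute the range of each $y_j$ over $R(Q)$. Let $y_i$ have the longest range, of length $\Delta$, and take $z',z''\in R(Q)$ with $y''_i-y'_i=\Delta$. If $\Delta\le\varepsilon$, call $Q$ *small*. Otherwise put

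$$
\ell_j(z)=y_j-y'_j-\frac{y''_j-y'_j}{y''_i-y'_i}\,(y_i-y'_i),\qquad j=1,\dots,n. \tag{3}
$$

Call $Q$ *thin, with leading index $i$,* if $|\ell_j|\le\varepsilon$ on $R(Q)$ for all $j$. Call it *wide* otherwise. The test takes $O(n)$ convex subproblems.

The fractions in (3) have absolute value at most $1$. Hence, if $Q$ is thin,

$$
\|z-\tilde z\|_\infty\le\max\{4\varepsilon,\ |y_i-\tilde y_i|+2\varepsilon\}\qquad\text{for all } z,\tilde z\in R(Q). \tag{4}
$$

### 4.3 Algorithm and correctness

**Step 0** Let $\mathcal P$ be generation $0$ and let $\Gamma=\emptyset$.

**Step 1** If $\mathcal P=\emptyset$, stop. Otherwise remove from $\mathcal P$ a cube $Q$ of lowest generation and test it.

**Step 2** If $Q$ is small, add $z_Q$ to $\Gamma$. If $Q$ is wide, add its children to $\mathcal P$. In either case return to Step 1.

**Step 3** If $Q$ is thin with leading index $i$, perform stages $k=0,1,2,\dots$ as follows. For each descendant $Q'$ lying $k$ generations below $Q$, compute $z_{Q'}$ and the range of $y_i$ over $R(Q')$. Let $z^-$ and $z^+$ be the points $z_{Q'}$ with least and greatest $y_i$. As soon as all these ranges lie in $[y_i^--\varepsilon,\ y_i^++\varepsilon]$, add the segment $[z^-,z^+]$ to $\Gamma$ and return to Step 1.

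**Proposition 2** *Suppose the algorithm stops, and every cube used, including those in Step 3, has side at least $r_0$. Then every point of $I^{r_0^2/2}$ is within $4\varepsilon$ of $\Gamma$, and every point of $\Gamma$ is within $4\varepsilon$ of $I$.*

*Proof* A point $z\in I^{r_0^2/2}$ lies in $S(w,r_0)$ for some $w\in W$. This $w$ lies in a tested cube $Q$ that is small or thin, and $z\in R(Q)$ by (2).

If $Q$ is small, then $\|z-z_Q\|_\infty\le2\varepsilon$. If $Q$ is thin, then also $z\in R(Q')$ for a descendant $Q'$ of the last stage. So some point of $[z^-,z^+]\subset R(Q)$ has its $y_i$ within $\varepsilon$ of that of $z$, and (4) applies.

Conversely, $z_Q\in I$. Let $w^\pm$ be the centres that produced $z^\pm$. The set $S([w^-,w^+])\subset I\cap R(Q)$ is connected, so on it $y_i$ takes every value between $y_i^-$ and $y_i^+$. Apply (4) again. □

## 5 At most four linking variables

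Put

$$
\rho=\varepsilon^2/64,\qquad\beta=20\kappa/\rho,\qquad A=256\,n^2\beta^2/\rho^2=Cn^2\kappa^2\varepsilon^{-8}.
$$

A generation of side $r$ has at most $256/r^4$ cubes, and at most $64/r^3$ if $m\le3$. The sets $S$, $R$ and $R^*$ have closed graphs as functions of $c$, so the events defined from them below are Borel.

### 5.1 Wide cubes

A *label* is a triple $(i,j,p)$ with $i\ne j$ and $p\in\rho\mathbb Z^2\cap[0,1)^2$. There are at most $n^2/\rho^2$ labels. A cube $Q$ *carries* the label if the projection of $R^*(Q)$ on the $(y_i,y_j)$-plane contains the four points $p\pm\rho e^1$, $p\pm\rho e^2$. By (2), a label carried by a cube is also carried by its parent.

**Lemma 1** *Suppose $Q$ is wide and the range of $y_i$ over $R^*(Q)$ is longer than $\varepsilon$. Then $Q$ carries a label $(i,j,p)$ for some $j$ and $p$. In particular, every wide cube carries a label.*

*Proof* The inradius of a triangle is twice its area divided by its perimeter. The failed test gives indices $i',j'$ and three points of $R(Q)$ whose projections on the $(y_{i'},y_{j'})$-plane span a triangle of area greater than $\Delta\varepsilon/2$. This triangle lies in a square of side $\Delta$, so its inradius exceeds $\varepsilon/4$.

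Now choose $z',z''\in R^*(Q)$ with $y''_i-y'_i>\varepsilon$, and define $\ell_j$ from them by (3). Suppose $|\ell_{i'}|$ and $|\ell_{j'}|$ were at most $\varepsilon/6$ on $R^*(Q)$. Then the triangle would lie within Euclidean distance $\sqrt2\,\varepsilon/6<\varepsilon/4$ of a line, which is impossible.

So $|\ell_j(z)|>\varepsilon/6$ for some $z\in R^*(Q)$ and some $j$, necessarily $j\ne i$. The projections of $z,z',z''$ on the $(y_i,y_j)$-plane span a triangle of area greater than $\varepsilon^2/12$ in the unit square. Its inradius exceeds $\varepsilon^2/24>2\rho$. Take for $p$ a grid point nearest to its incentre. □

Fix a label $(i,j,p)$ and all coordinates of $c$ except $c_i,c_j$. Let $Z(Q)\subset\mathbb R^2$ be the set of pairs $(c_i,c_j)$ for which $Q$ carries the label.

**Lemma 2** *Let $Q,Q'$ be cubes of side $r$ that coincide or touch. Then any point of $Z(Q)$ and any point of $Z(Q')$ are at distance at most $20r^2/\rho$.*

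*Proof* Let $c,c'$ be the corresponding cost vectors. The centres are at Euclidean distance at most $2r$, so $R^*_{c'}(Q')\subset S_{c'}(w_Q,7r)$. Choose $z\in R^*_c(Q)$ and $z'\in R_{c'}^*(Q')$ projecting to opposite points among the four, in such a way that $\langle c-c',y-y'\rangle=2\rho\|c-c'\|_\infty$. By Proposition 1(4), this number is at most $37r^2$. □

**Proposition 3** *The expected number of wide cubes in generation $\nu$ is at most $A$. If $m\le3$, it is at most $2^{-\nu}A$.*

*Proof* By Lemma 2, $Z(Q)$ lies in a square of side $20r^2/\rho$. So $Q$ carries a given label with probability at most $\beta^2r^4$. Sum over cubes and labels, and use Lemma 1. □

### 5.2 Depth in the critical dimension

For $m=4$, Proposition 3 does not show that branching ends. The next argument uses the fact that a solid block of cubes carrying a label must do so for almost the same costs.

**Proposition 4** *Let $m=4$, $k\ge1$ and $J=k\,64^k$. The probability that some cube of generation $J$ carries a label is at most $2A\,4^{-k}$.*

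*Proof* Fix a label and the other coordinates of $c$, as above. Call $Q$ *occupied* if $Z(Q)\neq\emptyset$, and let $V_\nu$ be the fraction of occupied cubes in generation $\nu$. The sequence $V_\nu\in[0,1]$ is nonincreasing. Hence

$$
V_\nu-V_{\nu+k}\le64^{-k}\quad\text{for some }\nu\in\{0,k,2k,\dots,J-k\}.
$$

Let $r$ be the side of generation $\nu$. Call a cube of this generation *full* if all its $16^k$ descendants in generation $\nu+k$ are occupied.

The occupied cubes that are not full form a fraction at most $16^k(V_\nu-V_{\nu+k})\le4^{-k}$ of generation $\nu$. The union of their sets $Z(Q)$ therefore has probability at most $4^{-k}\cdot256\beta^2$.

In a full cube, any two descendants of generation $\nu+k$ are joined by a chain of at most $2^k$ steps between equal or touching descendants, all of them occupied. By Lemma 2, the union of the sets $Z(Q')$ over these descendants has diameter at most

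$$
2^k\cdot20\,(2^{-k}r)^2/\rho=2^{-k}\cdot20r^2/\rho .
$$

Its probability is thus at most $4^{-k}\beta^2r^4$. All full cubes together contribute at most $4^{-k}\cdot256\beta^2$.

If a cube of generation $J$ carries the label, so do its ancestors. This event therefore has conditional probability at most $512\beta^24^{-k}$. Integrate over the other coordinates and sum over labels. □

### 5.3 Thin cubes

**Proposition 5** *For each generation and each $k$, the probability that Step 3 fails at stage $k$ for some cube of that generation is at most $A\,4^{-k}$.*

*Proof* Fix a cube $Q$ of side $r$ and an index $i$. Let $Q'$ range over the descendants of $Q$ of side $r'=2^{-k}r$. Fix all coordinates of $c$ except $c_i$, and put

$$
\mu(c_i)=\max_{Q'}\ \min_{z\in S_c(w_{Q'})}y_i\in[0,1].
$$

Call $c_i$ *bad* if $y_i>\mu(c_i)+\varepsilon$ for some $Q'$ and some $z\in R_c(Q')$. Failure at the upper end of the interval in Step 3 implies that $c_i$ is bad.

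Let $c_i$ be bad, with witnesses $Q'$ and $z$, and let $t\ge t_0:=25r'^2/\varepsilon$. By (2) and Proposition 1(4), every $z'\in S_{c-te^i}(w_{Q'})$ satisfies $t(y_i-y'_i)\le25r'^2/2$. Hence

$$
\mu(c_i-t)>\mu(c_i)+\varepsilon/2 .
$$

It follows that any set of bad values with mutual distances at least $t_0$ has fewer than $2/\varepsilon$ elements. The bad values are thus covered by fewer than $2/\varepsilon$ intervals of length $2t_0$.

The lower end is treated symmetrically. Let $E(Q,i)$ be the event that $c_i$ is bad for one of the two ends. Conditionally on the other coordinates,

$$
\Pr E(Q,i)\le8\kappa t_0/\varepsilon\le\beta r'^2/4 . \tag{5}
$$

For generation $0$, summing (5) over $Q$ and $i$ gives at most $n\beta4^{-k}/\rho\le A4^{-k}$.

In a later generation, a thin cube $Q$ with leading index $i$ has a wide parent. By (2) and Lemma 1, the parent carries a label $(i,j,p)$ with the same $i$. Fix this label and all coordinates except $c_i,c_j$. Lemma 2 confines $c_j$ to a fixed interval of length $80r^2/\rho$, which has probability at most $4\beta r^2$. Given $c_j$, we apply (5).

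So the probability that the parent carries this label and $E(Q,i)$ occurs is at most $\beta^2r^44^{-k}$. Sum over cubes and labels. □

### 5.4 Complexity

**Theorem 1** *Assume (A1)–(A3) and $m\le4$. Let $\delta\in(0,1)$ and $K=n^2\kappa^2\varepsilon^{-8}\delta^{-1}$. With probability at least $1-\delta$, the algorithm stops after at most $CK^{13}$ convex subproblems, and after at most $CK^4$ if $m\le3$.*

*Whenever it stops, the Hausdorff distance between $\Gamma$ and $I$ is at most $4\varepsilon$. Moreover, $O(1/\varepsilon)$ evaluations of $F$ per segment then give a point $\hat z\in\Gamma$ with $|F(\hat z)-v^*|\le5\varepsilon$. This point lies within $4\varepsilon$ of a feasible point of value at most $v^*+9\varepsilon$.*

*Proof* If $m\le3$, let $J=\lceil\log_2(3A/\delta)\rceil$. If $m=4$, let $J=k64^k$ with $k=\lceil\log_4(6A/\delta)\rceil$. Put $k'=\lceil\log_4(3(J+1)A/\delta)\rceil$. By Propositions 3–5 and Markov's inequality, each of the following statements fails with probability at most $\delta/3$.

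- Generation $J$ has no wide cube.
- The earlier generations contain at most $3JA/\delta$ wide cubes.
- In generations $0,\dots,J$, Step 3 always ends by stage $k'$.

When all three hold, at most $A+48JA/\delta$ cubes are tested. Each costs $O(n+16^{k'})$ subproblems, so the total is $O((JA/\delta)^3)$. The stated bounds follow because $A/\delta=CK$.

On the same event, every cube used has side at least $r_0=\varepsilon2^{-J-k'}$. We record that

$$
r_0^{-2}\le CK^5\quad(m\le3),\qquad\log(1/r_0)\le CK^4\quad(m\le4). \tag{6}
$$

Finally, let $\hat z$ minimize $F$ over an $\varepsilon$-net of $\Gamma$. The remaining assertions follow from Proposition 2 and (A1). □

### 5.5 Implementation for a linear follower

The proofs above apply (A3) only to intervals of length at least $r_0^2$, or $Lr_0^2$ before normalization. They therefore cover noise with polynomially many random bits.

**Theorem 2** *Let $m\le4$. Let $D$ be a rational polytope, let $d$ be a rational linear function, and let $F$ be computable in polynomial time. Let $c$ and $L$ be rational. Assume (A1), (A2), and (A3) for intervals of length at least $L2^{-CK^4}$. Then, with probability at least $1-\delta$, one can compute a point $z\in I$ with $F(z)\le v^*+9\varepsilon$ in time polynomial in $K$ and the encoding length of the data.*

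*Proof* All subproblems are rational linear or convex quadratic programs of polynomial size. They can be solved exactly in polynomial time [12, 17]. It remains to round $\hat z\in[z^-,z^+]$ to a feasible point. Put $w(s)=w^-+s(w^+-w^-)$ and

$$
\mathcal T=\{s\in[0,1]\mid S(w(s))\text{ contains a point with }y_i=\hat y_i\}.
$$

By (4), any such point is feasible and lies within $4\varepsilon$ of $\hat z$. For a given rational $s$ it can be found, if it exists, by one quadratic and one linear program, because $S(w)=\{z\in D\mid u=\bar u,\ \gamma_w(z)\le0\}$.

For each complementarity pattern, the Karush–Kuhn–Tucker conditions for $S(w(s))$ are linear in $s$, $z$ and the multipliers. Hence $\mathcal T$ is a finite union of closed intervals whose endpoints have denominators at most $2^N$, for a polynomially bounded $N$.

Bisect $[0,1]$, keeping an interval $[s^-,s^+]$ such that $S(w(s^-))$ has a point with $y_i\le\hat y_i$ and $S(w(s^+))$ has a point with $y_i\ge\hat y_i$. By Proposition 1(3), this interval always meets $\mathcal T$. After $2N+1$ steps it contains at most one rational with denominator at most $2^N$, and continued fractions find it [17]. Either $s^-$ or this rational belongs to $\mathcal T$. □

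## 6 Five linking variables

We return to the unnormalized problem. Throughout this section $c$ is uniform on $[0,1]^n$, so $\sigma=1$, and

$$
F(u,y)=\max\{|y_1-\tfrac12|,\ |y_2-\tfrac12|\}.
$$

The results extend to $m>5$ by adding idle variables.

### 6.1 Followers defined by d.c. maps

Let $\varphi_k^\pm:\mathbb R^m\to\mathbb R$, $k=1,2$, be concave functions whose supergradients have maximum norm at most $M/2$. Put $\varphi=(\varphi_1^+-\varphi_1^-,\ \varphi_2^+-\varphi_2^-)$. Let $\Pi$ be a box with $[0,1]^m\subset\Pi\subset[0,2]^m$. On $D=[0,1]^{m+2}$ define

$$
d(u,y)=\max_{\pi\in\Pi}H(\pi;u,y),\qquad
H=\sum_{k=1}^2\big[(1-y_k)\varphi_k^+(\pi)+y_k\varphi_k^-(\pi)\big]-M\langle\pi,2u-\mathbf 1\rangle. \tag{7}
$$

**Proposition 6** *This problem satisfies (A1) and (A2) with $L=4M\sqrt m$. If $c\in\varphi([0,1]^m)$, then $v^*=0$. If $c\notin\varphi(\Pi)$, then $F=\frac12$ on $I$.*

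*Proof* The function $H$ is affine in $(u,y)$ and $L$-Lipschitz in $u$, which gives the first assertion.

Since $H$ is concave in $\pi$, a response $y$ is optimal if and only if it forms a saddle point of $H+\langle c,y\rangle$ with some $\pi\in\Pi$. The coefficient of $y_k$ in this function is $c_k-\varphi_k(\pi)$. So if $c\notin\varphi(\Pi)$, every optimal response has a coordinate equal to $0$ or $1$.

Now let $c=\varphi(\pi)$ with $\pi\in[0,1]^m$. Choose $u$ so that $M(2u-\mathbf 1)$ is a supergradient of $\frac12\sum_k(\varphi_k^++\varphi_k^-)$ at $\pi$. Then $u\in[0,1]^m$, and $y=(\frac12,\frac12)$ forms a saddle point with $\pi$. □

The leader must therefore decide whether a random point lies in the range of $\varphi$. We shall construct maps with bounded $M$ whose range is either negligible or contains the whole unit square.

### 6.2 Circuits and a singular map

A *circuit* is a finite sequence of functions on $\mathbb R^m$, called *gates*, of the form

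$$
f_\nu(\pi)=\min_{\alpha\in E_\nu}\Big\{d_\alpha+\langle a^\alpha,\pi\rangle+\sum_{\nu'<\nu}b_{\alpha\nu'}f_{\nu'}(\pi)\Big\}. \tag{8}
$$

Here the $E_\nu$ are disjoint nonempty finite sets and $b_{\alpha\nu'}\ge0$. Define the *weight* of a gate recursively by

$$
\omega_\nu=\max_{\alpha\in E_\nu}\Big\{\|a^\alpha\|_\infty+\sum_{\nu'<\nu}b_{\alpha\nu'}\omega_{\nu'}\Big\}.
$$

By induction, $f_\nu$ is concave and its supergradients have maximum norm at most $\omega_\nu$.

We represent piecewise linear functions as differences $f=f^+-f^-$ of two gates, and write $\operatorname{wt}f$ for the larger of the two weights. Constants have weight $0$. The standard d.c. identity [20]

$$
\min\{f,\tilde f\}=\min\{f^++\tilde f^-,\ \tilde f^++f^-\}-(f^-+\tilde f^-)
$$

shows that the minimum and the maximum of $f$ and $\tilde f$ have weight at most $\operatorname{wt}f+\operatorname{wt}\tilde f$. In particular, $\operatorname{wt}|f|\le2\operatorname{wt}f$. Also $\operatorname{wt}(sf+\tilde s\tilde f)\le|s|\operatorname{wt}f+|\tilde s|\operatorname{wt}\tilde f$. Each of these operations adds a bounded number of gates.

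Let $m\in\{4,5\}$ and $0<\mu\le1$, and let $J\ge2$ be even. Put

$$
h=2^{-mJ/2},\qquad q=4(1+\mu)\,2^{-m/2}.
$$

Starting from $x^0=2\pi-\mathbf 1$, define for $j=1,\dots,J$ and $i=1,\dots,m$

$$
x_i^j=(1+\mu)(2|x_i^{j-1}|-1),\qquad\lambda_j=\frac{1+\mu-\|x^j\|_\infty}{\mu},
$$

$$
\chi_{ji}=\max\Big\{0,\ \min\Big\{1,\ \lambda_j,\ \frac{2(1+\mu)}{\mu}\,x_i^{j-1}\Big\}\Big\}.
$$

In the plane let $v^{2l-1}=2^{-l}e^1$ and $v^{2l}=2^{-l}e^2$. Set

$$
T(\pi)=\sum_{j=1}^J\sum_{i=1}^m\chi_{ji}\,v^{m(j-1)+i}.
$$

**Proposition 7**

1. *The range of $T$ lies in a union $\Lambda$ of at most $2/h^2$ segments contained in $[0,1]^2$.*
2. *For each grid point $p\in\{0,h,\dots,1-h\}^2$ there is an affine map $X_p:[-1,1]^m\to[0,1]^m$ such that $x^J(X_p(x))=x$ and $T(X_p(x))=p$.*
3. *$h\operatorname{wt}x_i^J\le2q^J$, and $\operatorname{wt}T_k\le C\mu^{-1}\sum_{j=1}^Jq^j$.*

*Proof* Let $\bar\lambda_j$ be the projection of $\lambda_j$ on $[0,1]$. We have

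$$
\lambda_j\le(1+\mu+x^j_i)/\mu=2(1+\mu)|x_i^{j-1}|/\mu .
$$

Hence $\chi_{ji}=\bar\lambda_j$ if $x_i^{j-1}>0$, and $\chi_{ji}=0$ otherwise.

(1) If $\lambda_j<1$, then $\|x^j\|_\infty>1$. All later iterates then have norm greater than $1+\mu$, so all later $\bar\lambda$ vanish. Thus, for some $j$, the point $T(\pi)$ is a subset sum of the vectors of levels below $j$, plus $\bar\lambda_j$ times a subset sum of the vectors of level $j$. This gives at most $\sum_{j\le J}2^{mj}\le2/h^2$ segments.

(2) The grid points are exactly the subset sums of $v^1,\dots,v^{mJ}$. Given the subset, start from $x^J=x$ and put

$$
x_i^{j-1}=\pm\tfrac12\big(1+x_i^j/(1+\mu)\big),
$$

with the plus sign exactly when $v^{m(j-1)+i}$ belongs to the subset. All iterates stay in $[-1,1]^m$ and have the prescribed signs. So every $\bar\lambda_j$ equals $1$, and $T=p$ at $\pi=(x^0+\mathbf 1)/2$.

(3) By induction, $\operatorname{wt}x_i^j\le w_j:=2\,(4(1+\mu))^j$. Hence $\operatorname{wt}\chi_{ji}\le11w_j/\mu$. The vectors of level $j$ have norm at most $6\cdot2^{-mj/2}$, and $2^{-mj/2}w_j=2q^j$. □

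For the rest of this section let $m=5$ and $\mu=1/4$. Then $q=5/\sqrt{32}<1$. We may therefore fix an integer $M$, *independent of $J$*, with $\operatorname{wt}T_k+1\le M/2$.

A *selector of gain $\omega$* is a function $s:\mathbb R\to\mathbb R$, built by the above operations, such that $\operatorname{wt}(s\circ f)\le\omega\operatorname{wt}f$. Define

$$
\psi_k^s=h\max\{0,\ \min\{s(x_3^J),\ x_k^J\}\},\qquad k=1,2 .
$$

**Lemma 3** *The functions $\psi^s_k$ are nonnegative, vanish where $s(x_3^J)\le0$, and have weight at most $2q^J(\omega+1)$. Suppose $s(t)\ge1$ for some $t\in[-1,1]$. Then on each grid square $\Sigma=p+[0,h]^2$ there is an affine map $X:\Sigma\to[0,1]^5$ with $(T+\psi^s)(X(v))=v$.*

*Proof* The first assertions follow from the definition and Proposition 7(3). For the last, take $X(v)=X_p\big((v-p)/h,\ t,\ 0,\ 0\big)$. □

### 6.3 No bounded number of subproblems suffices

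Suppose an algorithm knows $c$, $D$ and $F$, and has access to $d$ through *single level subproblems*. In such a subproblem it chooses a compact set and a lower semicontinuous function, neither necessarily convex. It asks for a minimizer of the function over the intersection of the set with

$$
\operatorname{epi}d=\{(z,t)\mid z\in D,\ t\ge d(z)\}.
$$

An oracle either reports infeasibility, or returns some minimizer together with the value and a subgradient of $d$ there. This covers the subproblems of Sect. 4.

**Theorem 3** *There is an absolute constant $\kappa_0$ with the following property. Take any integer $N_0\ge1$ and any randomized algorithm that solves at most $N_0$ single level subproblems. Then there is an instance satisfying (A1)–(A3), with $m=5$, $n=2$ and $\kappa\le\kappa_0$, and a valid oracle for it, on which the algorithm's estimate of $v^*$ errs by at least $1/4$ with probability at least $1/3$.*

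*Proof* Let $N=3N_0$. For $a=1,\dots,N$ let $\psi^a$ be the map associated with the selector

$$
s_a(t)=1-4N|t-a/N|,
$$

which has gain $8N$. The closed sets $\Omega_a=\{\pi\mid s_a(x_3^J(\pi))\ge0\}$ are pairwise disjoint, and $\psi^a$ vanishes outside $\Omega_a$. Put $\psi^0=0$, and choose $J$ with $2Nq^J(8N+1)\le1$.

For $a=0,\dots,N$ define

$$
\varphi_k^{a,-}=T_k^-+\sum_{b=1}^N\psi_k^{b,-},\qquad\varphi_k^{a,+}=\varphi_k^{a,-}+T_k+\psi_k^a .
$$

After cancellation, each of these functions is a sum of gates of total weight at most $M/2$. Let $H^a$ and $d^a$ be given by (7), with $\Pi=[0,1]^5$. By Propositions 6 and 7 and Lemma 3, $v^*=\frac12$ almost surely for $d^0$, while $v^*=0$ for $d^1,\dots,d^N$.

Since $H^a=H^0+\sum_k(1-y_k)\psi_k^a$, we have $d^a\ge d^0$. Given $z$, let $\pi$ maximize $H^0(\cdot\,;z)$. If $\pi\notin\Omega_a$, then $H^a=H^0$ near $\pi$. By concavity $\pi$ also maximizes $H^a$, so $d^a(z)=d^0(z)$. Thus at any given point all but at most one of the functions $d^a$ agree with $d^0$.

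Because $\operatorname{epi}d^a\subset\operatorname{epi}d^0$, any valid answer for $d^0$ is therefore valid for all but at most one $d^a$. This includes the subgradient. Fix an oracle for $d^0$, and let the oracle for $d^a$ repeat its answer whenever that answer is valid.

For fixed $c$ and fixed random choices, the runs on $d^0$ and $d^a$ then coincide for at least $2N/3$ indices $a$. If the algorithm succeeds on $d^0$ with probability above $2/3$, it fails on some $d^a$ with probability above $4/9$. □

### 6.4 Hardness for a linear follower

**Theorem 4** *From a 3-SAT formula one can construct, in polynomial time, an instance of (BCP) with the following properties.*

1. *The follower solves a rational linear program. The leader's variables $u\in[0,1]^5$ occur only in the right-hand sides of five inequalities.*
2. *Assumptions (A1)–(A3) hold with $\kappa$ bounded by an absolute constant.*
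3. *With probability at least $31/32$, $v^*=0$ if the formula is satisfiable and $v^*=\frac12$ if it is not.*

*Assertion 3 remains true if $c$ is rounded down to $b$ binary digits, for any $b$ above a polynomial bound. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm finds $v^*$ for such instances with error less than $1/4$ and probability at least $3/4$.*

*Proof* **The map.** Let the formula have $N$ variables and $N'$ clauses. For $t\in\mathbb R$ put $t_1=2t$ and $t_{l+1}=4|t_l|-6$. Give the $l$th variable the value $t_l$ and its negation the value $-t_l$. Let $s(t)$ be the minimum, over the clauses, of the maximum value of their literals. This is a selector of gain at most $\omega=3N'8^N$.

If the formula is unsatisfiable, the assignment given by the signs of the $t_l$ violates some clause, so $s\le0$ everywhere. If it is satisfiable, start from $t_N=\pm1$ and put $t_l=\pm(t_{l+1}+6)/4$, with the signs of a satisfying assignment. Then $1\le|t_l|\le2$ for all $l$, which gives $t\in[-1,1]$ with $s(t)\ge1$.

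Choose an even $J=O(N+\log N')$ with $2q^J(\omega+1)\le1$, and let $\varphi=T+\psi^s$. The functions $\varphi_k^\pm$ are four distinct gates, of weight at most $M/2$, in a rational circuit of polynomial size.

**The linear program.** We use the standard linear formulation of a dynamic program [13]. Give the gate $\varphi_k^+$ the demand $1-y_k$, the gate $\varphi_k^-$ the demand $y_k$, and all other gates the demand $0$. Denote these demands by $\delta_\nu$. Let $P(y_1,y_2)$ be the set of vectors $\tau=(\tau_\alpha)\ge0$ with

$$
\sum_{\alpha\in E_\nu}\tau_\alpha-\sum_\alpha b_{\alpha\nu}\tau_\alpha=\delta_\nu\quad\text{for all }\nu,
$$

where $b_{\alpha\nu}=0$ unless $\alpha$ belongs to a gate later than $\nu$.

For arbitrary numbers $\gamma_\alpha$, let $f^\gamma_\nu$ be computed by (8) with $\gamma_\alpha$ in place of $d_\alpha+\langle a^\alpha,\pi\rangle$. Then

$$
\min\Big\{\sum_\alpha\gamma_\alpha\tau_\alpha\ \Big|\ \tau\in P(y_1,y_2)\Big\}=\sum_\nu\delta_\nu f_\nu^\gamma . \tag{9}
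$$

Indeed, the numbers $f_\nu^\gamma$ are dual feasible. A complementary primal solution is obtained by treating the gates in reverse order and using one minimizing $\alpha$ in each.

Taking $\gamma_\alpha=-\|a^\alpha\|_\infty$ in (9) shows that $\|\sum_\alpha\tau_\alpha a^\alpha\|_\infty\le M$ on $P(y_1,y_2)$. Taking $\gamma_\alpha=-1$, and putting $N_\nu=-f^\gamma_\nu$ and $B=2\max_\nu N_\nu$, shows that $\sum_\alpha\tau_\alpha\le B$. The number $B$ has polynomial encoding length.

Put $\zeta=h^3/40$. The follower's vector $y\in[0,1]^n$ consists of $y_1$, $y_2$, the scaled variables $y_\alpha=\zeta\tau_\alpha/B$, and five further variables $\xi_i$. The follower solves

$$
\begin{aligned}
\min\ &\sum_\alpha d_\alpha\tau_\alpha+2M\sum_i\xi_i+\langle c,y\rangle\\
\text{s.t. }&\tau\in P(y_1,y_2),\qquad\sum_\alpha\tau_\alpha a^\alpha-2M\xi\le M(2u-\mathbf 1).
\end{aligned}
$$

The bounds just proved show that this program is feasible for all $u\in[0,1]^5$ and $(y_1,y_2)\in[0,1]^2$. They also show that the bounds $\xi_i\le1$ cut off no optimal solution.

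**Effect of the noise.** Fix all coordinates of $c$ except $\bar c=(c_1,c_2)$. The noise raises each $d_\alpha$ by at most $\zeta/B$. By induction it raises each $f_\nu$ by an amount between $0$ and $\zeta N_\nu/B$, and it leaves the weights unchanged. So the perturbed circuit computes a continuous map $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|_\infty\le\zeta$ everywhere.

Minimizing over $\xi$ replaces the five inequalities by the penalty

$$
\max_{\pi\in\Pi}\Big\langle\pi,\ \sum_\alpha\tau_\alpha a^\alpha-M(2u-\mathbf 1)\Big\rangle,\qquad\Pi=\prod_{i=1}^5\Big[0,\ 1+\frac{c_{\xi_i}}{2M}\Big].
$$

Exchange the minimum over $\tau$ with this maximum, and apply (9). What remains is exactly the follower (7) for $\tilde\varphi$, with cost vector $\bar c$. Hence Proposition 6 applies, and assertion 2 follows.

**The gap.** The set $\Lambda$ and the grid lines together consist of at most $4/h^2$ segments in the unit square. The $2\zeta$-neighbourhood of each has area at most $10\zeta$. So, with probability at least $1-h\ge31/32$, the point $\bar c$ is farther than $\zeta$ from all of them. The same holds after rounding, provided $2^{-b}\le\zeta$. Assume this event.

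If the formula is unsatisfiable, then $\varphi=T$. The range of $\tilde\varphi$ lies within $\zeta$ of $\Lambda$ and misses $\bar c$. Hence $v^*=\frac12$.

If it is satisfiable, let $\Sigma$ be the grid square containing $\bar c$, and take $X$ from Lemma 3. The continuous map $v\mapsto\bar c+v-\tilde\varphi(X(v))$ takes its values within $\zeta$ of $\bar c$, and so sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $v$. Then $\tilde\varphi(X(v))=\bar c$, and $v^*=0$.

Finally, an algorithm as in the statement would decide 3-SAT with probability at least $3/4-1/32>2/3$. □

*Remark 1* Add a leader's variable $u_0$, impose $u_0\ge\pm(y_k-\frac12)$ for $k=1,2$, and minimize $u_0$. The instance then becomes a bilevel linear program in the format of [21], still with five linking variables.

## 7 Discussion

### 7.1 Tolerance on the follower's optimality

Global methods commonly accept points of $I^\eta$ as feasible [15]. For nonconvex followers, nearly feasible points can lie far from $I$ [2]. In our setting the required $\eta$ has three regimes. Let $e(\eta)$ be the largest distance from a point of $I^\eta$ to $I$, and let $K$ be as in Theorem 1.

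**Theorem 5** *Consider instances satisfying (A1)–(A3).*

1. *If $m\le3$ and $\eta\le L/(CK^5)$, then $e(\eta)\le8\varepsilon$ with probability at least $1-\delta$.*
2. *If $m=4$, the same holds for $\eta\le L\exp(-CK^4)$. An exponentially small tolerance is needed in general: for every even $J\ge2$ there is an instance with $n=2$, $\sigma=1$, $L\le CJ^2$ and $e(4^{-J})\ge\frac12$ almost surely.*
3. *If $m=5$, then for every $\eta>0$ there is an instance with $n=2$, $\sigma=1$, $L\le C$ and $e(\eta)\ge\frac12$ almost surely.*

*Proof* The upper bounds follow from Proposition 2 and (6).

For the lower bounds use (7) with $\varphi=T$ and $\Pi=[0,1]^m$, and let $c$ be uniform on $[0,1]^2$. Almost surely $c\notin\Lambda$, so $F=\frac12$ on $I$.

On the other hand, $c$ is within $h$ of a grid point $p\in T([0,1]^m)$. For the cost vector $p$, the response $(\frac12,\frac12)$ is optimal at some $u$. For the cost vector $c$ it is therefore optimal up to $h$. Hence $e(h)\ge\frac12$.

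For $m=4$ take $\mu=1/J$. Then $q=1+1/J$, $h=4^{-J}$, and $\operatorname{wt}T_k\le CJ^2$. For $m=5$ take $\mu=1/4$ and $J$ large. □

### 7.2 Scope of the results

The theorems concern the problem with the realized costs. They do not say that its optimal value is close to that of an unperturbed problem. The exponents in Theorem 1 are large, and we have not tried to optimize them.

The set $\Gamma$ does not depend on $F$, so one run serves every Lipschitz objective. Lipschitz upper level constraints involving $y$ can be imposed on $\Gamma$ afterwards, but only up to a tolerance of order $\varepsilon$.

The lower bounds use a nonlinear leader's objective or, as in Remark 1, upper level constraints involving $y$. They make no claim about a linear objective without such constraints. In Theorem 4 the auxiliary variables are scaled so that the noise on their costs has little effect. Theorems 3 and 5 have no auxiliary variables, so the threshold is not a product of that scaling.

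## 8 Conclusion

Searching in the space of the linking variables, as proposed in [21], cannot be polynomial in the worst case unless $\mathrm P=\mathrm{NP}$, even for one such variable. With random follower's costs and under (A1)–(A3), a search of this kind approximates the global optimum with polynomially many convex subproblems, with high probability, for up to four linking variables. With five, no method based on single level subproblems has any uniform bound. Whether the algorithm of Sect. 4 can be made practical, and what its true exponents are, remains open.

## References

1. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
2. Beck, Y., Bienstock, D., Schmidt, M., Thürauf, J.: On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. J. Optim. Theory Appl. **198**, 428–447 (2023)
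3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
4. Buchheim, C., Duer, L.T.: Parameterized complexity of bilevel linear optimization. arXiv:2612.28938 (2026)
5. Deng, X.: Complexity issues in bilevel linear programming. In: Migdalas, A., Pardalos, P.M., Värbrand, P. (eds.) Multilevel Optimization: Algorithms and Applications, pp. 149–164. Kluwer, Dordrecht (1998)
6. Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849 (2025)
7. Hansen, P., Jaumard, B., Savard, G.: New branch-and-bound rules for linear bilevel programming. SIAM J. Sci. Stat. Comput. **13**, 1194–1217 (1992)
8. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
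9. Kaufman, R.: A singular map of a cube onto a square. J. Differ. Geom. **14**, 593–594 (1979)
10. Ketkov, S.S., Prokopyev, O.A.: On the complexity of bilevel linear and quadratic programs in fixed dimensions. arXiv:2511.15592 (2025)
11. Khanduri, P., Tsaknakis, I., Zhang, Y., Liu, S., Hong, M.: A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545 (2025)
12. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. **20**, 1108–1111 (1979)
13. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. **38**, 127–138 (1990)
14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
15. Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. J. Glob. Optim. **42**, 475–513 (2008)
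16. Pavlica, D., Zajíček, L.: On the directions of segments and r-dimensional balls on a convex surface. J. Convex Anal. **14**, 149–167 (2007)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
18. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
19. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
20. Tuy, H.: Convex Analysis and Global Optimization. Kluwer, Dordrecht (1998)
21. Tuy, H., Migdalas, A., Hoai-Phuong, N.T.: A novel approach to bilevel nonlinear programming. J. Glob. Optim. **38**, 527–554 (2007)
22. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
23. The complexity of ReLU network surjectivity. Preprint, arXiv:2612.24241 (2026)
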